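\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\title[The order of transfers in STV]
{The order of transfers in STV with the inclusive Gregory method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{method}[1]
{\par\medskip\noindent\textsc{#1.}\itshape}{\par\medskip}

\newcommand\Phr{\mathsf{Phr}}
\newcommand\Sen{\mathsf{Sen}}
\newcommand\Sur{\mathsf{Sur}}
\newcommand\Lp[1]{L^{#1}_{\mathrm{same}}}
\newcommand\Lc[1]{L^{#1}_{\mathrm{solid}}}
\newcommand\cC{\mathcal C}
\newcommand\rA{\mathrm A}
\newcommand\rB{\mathrm B}
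\newcommand\rZ{\mathrm Z}
\newcommand\eps{\varepsilon}
\newcommand\floor[1]{\lfloor#1\rfloor}
\newcommand\ceil[1]{\lceil#1\rceil}

\begin{document}

\begin{abstract}
Phragmén's ordered method and the count for the Australian Senate both
transfer surpluses by the inclusive Gregory method, but in different orders.
We show that the order decides whether the count is proportional. Consider
STV with this transfer rule, $s$ seats and the unrounded Droop quota, and a
party that casts identical ballots and has a fixed share $p\in(0,1)$ of the
votes. In Phragmén's order the party is guaranteed $ps+O(1)$ seats. In the
Senate's order it is guaranteed only $\log s/\log\frac{1+2p}{3p}+O(1)$ seats.
The latter formula holds also for solid coalitions, with error
$O(\log\log s)$. If the largest surplus is always transferred first, a party
with $p<1/2$ is guaranteed $p^2s/(1-p)+o(s)$ seats. For the Senate's order we
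also find the asymptotic share that a party needs to be sure of any fixed
number of seats.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{Sintro}

Janson \cite[Theorem 17.1]{Janson} showed that Phragmén's ordered election
method can be described as a count by the Single Transferable Vote (STV). In
this count the surpluses are handled by the \emph{inclusive Gregory method},
and they are transferred in one particular order. The Australian Senate is
elected with the same transfer rule but another order, and
\cite[Example 17.2]{Janson} is an election where this changes the last of
four seats.

We ask how much of the proportionality of Phragmén's method is due to the
order. We therefore fix all other rules of an STV count, with exact arithmetic
and the unrounded Droop quota, and vary only the order of the transfers.
Suppose that a party has a fixed share $p\in(0,1)$ of the votes, that its
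voters cast identical ballots, and that the other voters may vote in any way.
As the number $s$ of seats tends to infinity, the number of seats that the
party wins in the worst case is as follows.

\begin{center}
\renewcommand\arraystretch{1.5}
\begin{tabular}{ll}
Transferred first & Seats in the worst case\\ \hline
Largest transfer value (Phragmén) & $ps+O(1)$\\
Largest surplus & $\min\{p,\,p^2/(1-p)\}\,s+o(s)$\\
Earliest elected (Senate) & $\log s\big/\log\frac{1+2p}{3p}+O(1)$
\end{tabular}
\end{center}

Thus, in the Senate's order, a party with 99\% of the votes may get a
vanishing fraction of the seats. Moreover, when $s$ is large, 18 quotas are
enough to take a majority of the seats from a party that has all the remaining
votes. The effect is large already for the numbers of seats used in Australia:
a party with 63\% of the votes may get 3 seats of 6, and a party with a
majority may get 4 of 12.

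\subsection{Background}

The standard proportionality property of STV is the \emph{Droop
Proportionality Criterion} \cite{Woodall}: if more than $\ell$ quotas of voters
put the same set of at least $\ell$ candidates first, in any order, then at
least $\ell$ of these candidates are elected. See also
\cite[Remark 16.6]{Janson}, \cite[Section 8]{Thresholds} and \cite{AzizLee}.
The usual argument is that such a coalition loses at most one quota of value
each time one of its candidates is elected. This is correct if no ballot ever
gains value.

The inclusive Gregory method, however, gives the same new value to all ballots
of an elected candidate, so a ballot may gain value at the expense of the
others. This anomaly is well known \cite{FarrellMcA}, and it occurs in real
Senate counts \cite{Conway}. The closest earlier work is by Blom \cite{Blom},
who studied which winners of a Senate election are guaranteed by the first
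preferences. She gave an example with 5 seats where a party with more than
4 quotas wins only 3, and observed that a party can also fall two seats short.
Hence the failure of the criterion is known. We have found no earlier
determination of how large the failure can be, or of how it depends on the
order of the transfers.

\subsection{Contents of the paper}

The count is defined in Section~\ref{Snot}, and Section~\ref{Sex} gives two
examples. Phragmén's order is treated in Section~\ref{SPhr}, where the usual
argument turns out to apply. The main results concern the Senate's order.
They are proved for parties in Sections \ref{SSen}--\ref{Sthr} and for solid
coalitions in Section~\ref{Ssolid}. Section~\ref{SSur} treats the order by
largest surplus, and Section~\ref{Sconc} contains some final comments.

\section{Assumptions and notation}\label{Snot}

There are $s$ seats and more than $s$ candidates. Each ballot is an ordered
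list of some of the candidates. Except in Section~\ref{Sex}, numbers of ballots
are measured in Droop quotas. Hence the total number of ballots is $s+1$, and
the quota is $1$. The number of ballots of a given type may be any non-negative
real number. (Our constructions give rational numbers when their parameters are
rational, and can then be scaled to integers.) The size $|X|$ of a set of
ballots, and sums over ballots, are measured in the same unit. Logarithms are
natural, and $t^+:=\max(t,0)$.

\subsection{The count}

A candidate that is neither elected nor eliminated is \emph{continuing}. Each
candidate has a \emph{pile} of ballots, and the \emph{tally} of the pile is the
sum of their values.

\begin{method}{STV with the inclusive Gregory method}
\begin{enumerate}
\item In the first count, each ballot gets the value $1$ and is put in the pile
of its first name.
\item After the first count, and after each later step, every continuing
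candidate with a tally greater than $1$ is elected. The pile then receives no
more ballots, and it is \emph{pending} until it is transferred. Its
\emph{surplus} $\sigma$ is the tally minus $1$. Its \emph{transfer value} is
$x:=\sigma/N$, where $N$ is the number of ballots in the pile.
\item If there are pending piles, one of them is \emph{transferred}. Each of
its ballots gets the value $x$ and moves to its next continuing name. (If there
is none, the ballot is set aside with this value.)
\item If no pile is pending, a continuing candidate with the smallest tally is
eliminated, and the ballots move on with their values unchanged.
\item The count ends when $s$ candidates are elected, or when all but $s$ have
been eliminated. In the latter case, these $s$ are elected.
\end{enumerate}
\end{method}

A transfer always means a step of type (3), and we say that a pile is elected
when its candidate is. All values lie in $(0,1]$, and each transfer lowers the
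total value by exactly $1$. Hence at most $s$ candidates can exceed the quota.
If $s$ candidates have done so, we still carry out the pending transfers; this
is convenient and elects nobody. We consider three ways to choose the pile in
(3).

\begin{description}
\item[Phragmén's order $(\Phr)$] Take a pile with the largest transfer value.
\item[The Senate order $(\Sen)$] Take a pile elected at the earliest step, and
among these one with the largest surplus.
\item[Largest surplus first $(\Sur)$] Take a pile with the largest surplus.
\end{description}

\begin{remark}
In \cite[Section 17]{Janson}, with quota $Q$, a pile of $N$ ballots with total
place number $P$ has tally $N-QP$. Its transfer value is thus $1-Q/W$, where
$W=N/(1+P)$ is the reduced vote. Phragmén's rule of taking the largest reduced
vote is therefore the rule of taking the largest transfer value, which explains
the name. Phragmén's method itself differs from our count in other respects: it
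has no eliminations, its quota is determined by the count, and a pile stays
open until it is transferred.
\end{remark}

\begin{remark}
The Senate order is prescribed in \cite[Section 273]{Act}. We ignore the
roundings in the Act, and its further details on eliminations. Our bounds for
parties do not depend on how eliminations are performed.
\end{remark}

\subsection{Parties and coalitions}

A \emph{solid coalition} is a set of ballots that all begin with the same set
$\cC$ of candidates, in any order. It is a \emph{party} if the ballots are
identical, and we then write $\rA_1\rA_2\cdots$ for its list. The seats of the
coalition are the elected members of $\cC$. In the general results we assume
$|\cC|>s$, so that the coalition is never short of candidates. The other
ballots are called \emph{outsiders}. They are arbitrary, and may contain names
from $\cC$.

Throughout, $w$ is the size of the coalition, with $0<w<s+1$, and
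\begin{equation}
n:=s+1-w,\qquad p:=\frac{w}{s+1}.
\end{equation}
Let $\Lp{\Sen}(w,s)$ be the smallest number of seats that a party of size $w$
can get in the Senate order, taken over all elections and all ways to break
ties. Let $\Lc{\Sen}(w,s)$ be the corresponding minimum for solid coalitions.
We use the same notation for the other orders.

Consider an elected pile that contains $a>0$ ballots from the coalition, with
total value $z$, and a set $O$ of outsiders, with values $v_\beta$. Let $x$ be
its transfer value, and define its \emph{dilution} by
\begin{equation}\label{d}
d:=\sum_{\beta\in O}\Bigl(1-\frac{v_\beta}{x}\Bigr)\le|O|.
\end{equation}
Thus $dx$ is the value that the outsiders gain in the transfer, and
\begin{equation}\label{balance}
z=1+(a+d)x.
\end{equation}
A pile elected in the first count has $d\le0$. For a pile $D_i$ or $D'$, we
write $a_i,z_i,O_i,x_i,\sigma_i,d_i$ or $a',z'$, and so on.

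The ballots of a party always move together. Follow them until they first reach
a candidate that is not elected at once, and let $D_1,\dots,D_r$ be the elected
piles that they pass on the way. We call this the \emph{chain} of the party.
Thus $D_1$ is elected in the first count, $D_{i+1}$ is elected by the transfer
of $D_i$, and there is no elimination before the transfer of $D_r$. The party
gets at least $r$ seats. With $y_0:=w$ and $y_i:=wx_i$, \eqref{balance} gives
\begin{equation}\label{chain}
y_{i-1}=1+\Bigl(1+\frac{d_i}{w}\Bigr)y_i\quad(1\le i\le r),
\qquad\text{and}\qquad y_r\le1.
\end{equation}

\subsection{Three simple lemmas}

The following lemmas hold for every order.

\begin{lemma}\label{Lchild}
Suppose that a pile $F$ is elected by the transfer of a pile with surplus
$\sigma$ and transfer value $x$, and that $F$ receives $b$ ballots in this
transfer. Then $bx-1\le\sigma_F\le bx$. In particular, $\sigma_F\le\sigma$ and
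$x_F\le x$.
\end{lemma}

\begin{proof}
Before the transfer, the tally of $F$ was in $[0,1]$.
\end{proof}

\begin{lemma}\label{Ltwo}
Suppose that the ballots of a party reach a candidate with total value $y$, and
that no elimination has occurred. Suppose that they share no pile with
outsiders from then until the first time that no pile is pending, and that at
this time all outsiders lie in one pile. Then the party gets at most $\floor y$
further seats, the candidate just reached included.
\end{lemma}

\begin{proof}
Up to that time the party elects $\ceil y-1$ candidates. It is left with a value
at most $1$, with equality only if $y$ is an integer. The outsiders are also
left with at most $1$. The total remaining value is $1$ plus the number of
unfilled seats. Hence at most one seat is unfilled, and none unless $y$ is an
integer.
\end{proof}

In particular, if all outsiders vote for one list $\rZ_1\rZ_2\cdots$ of their
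own, then the party gets at most $\floor w$ seats. Here and below, such lists
are as long as needed.

\begin{lemma}\label{Lend}
Suppose that a solid coalition gets $L$ seats. Then there are a time $T$ in the
count and integers $j,k\ge0$ with $j+k\le L$ such that the following hold at
time $T$. No pile is pending, some member of $\cC$ is continuing, exactly $j$
piles containing coalition ballots have been transferred, and the total value
of the coalition is at most $k+1$.
\end{lemma}

\begin{proof}
As long as some member of $\cC$ is continuing, the ballots of the coalition lie
in piles of members of $\cC$.

If some member of $\cC$ is never elected or eliminated, then $s$ candidates
exceed the quota. Let $T$ be the time after the last transfer. The total value
is then $1$, and we take $k=0$.

Otherwise, since $|\cC|>s$, some member of $\cC$ is eliminated. Let $T$ be the
time just before the last such elimination, and let $k+1$ members of $\cC$ be
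continuing at $T$. Each of them has a tally at most $1$, and $k$ of them are
elected later.
\end{proof}

\section{Examples}\label{Sex}

The first example is in the spirit of the one by Blom \cite{Blom}.

\begin{example}[A majority gets a third of the seats]\label{E12}
\quad

Ordered ballots. 12 seats. 13000 votes, so the quota is 1000.
\begin{itemize}
\item[6700] $\rA_1\rA_2\rA_3\cdots$
\item[1010] $\rB_i\rA_3\rZ_1\rZ_2$, for each $i=1,\dots,6$
\item[240] $\rZ_1\rZ_2$
\end{itemize}
The first count elects $\rA_1$ and $\rB_1,\dots,\rB_6$, and the surplus of
$\rA_1$ elects $\rA_2$.

In the Senate order, the six small surpluses come next. They give $\rA_3$ 6060
ballots that together are worth 60 votes. The surplus of $\rA_2$ then elects
$\rA_3$ with 4760 votes. The new surplus 3760 is spread evenly over 12760
ballots, so $\rA_4$ receives about 1974.3 votes and $\rZ_1$ reaches about
2025.7. Both are elected, and $\rZ_2$ takes the last seat.

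The party thus gets 4 seats with 51.5\% of the votes. (The outcome is the same
with the quota 1001 and the roundings of the Act; the last two tallies are then
1969 and 2021.) By Theorem~\ref{TSen}, no other votes by the outsiders give the
party fewer seats.

In Phragmén's order, the six small surpluses have to wait, and the party gets 6
seats.
\end{example}

\begin{example}[No order gives the Droop Proportionality Criterion]\label{Eno}
\quad

Ordered ballots. 3 seats. 400 votes, so the quota is 100.
\begin{itemize}
\item[90] $\rA_1\rA_2\rA_3$
\item[70] $\rA_2\rA_1\rA_3$
\item[50] $\rA_3\rA_1\rA_2$
\item[105] $\rB\rA_1\rZ$
\item[85] $\rZ$
\end{itemize}
First B is elected, which brings $\rA_1$ to 95. Then $\rA_3$ is eliminated, and
$\rA_1$ is elected with 145 votes on 245 ballots. The transfer brings Z to
$85+105\cdot45/245>100$. Elected: $\rB\rA_1\rZ$.

A coalition with more than two quotas thus gets one seat. There is never more
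than one pending pile, so this happens for every order.
\end{example}

\section{Phragmén's order}\label{SPhr}

The following is the counterpart for our count of \cite[Theorem 16.1]{Janson}.

\begin{theorem}\label{TPhr}
For all $w$ and $s$,
\begin{equation}
\ceil w-1\le\Lp{\Phr}(w,s)\le\floor w
\qquad\text{and}\qquad
\Lc{\Phr}(w,s)\ge\frac{w-1}{2}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{Lchild} and the definition of the order, the transfer values used
before the first elimination form a non-increasing sequence. The value of a
ballot is $1$ or an earlier transfer value. Hence no ballot gains value during
this time. For a party, this gives $d_i\le0$ in \eqref{chain}, and thus
$w\le r+1$. The upper bound was noted after Lemma~\ref{Ltwo}.

A solid coalition likewise loses at most $1$ in each transfer before the first
elimination. A pile elected by an elimination has surplus at most $1$, and by
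Lemma~\ref{Lchild} so has every pile elected later. Such a pile has tally at
most $2$, so its transfer costs the coalition at most $2$. Lemma~\ref{Lend} now
gives $w\le2j+k+1\le2L+1$.
\end{proof}

\section{The Senate order}\label{SSen}

An outsider that takes value from a party leaves the pile with the same value
as the party's ballots. To take more, it must first spend this value on some
other candidate, and then get ahead of the party again. In the Senate order,
this round trip takes the time of three party seats, which is the source of the
number 3 in the following theorem.

\begin{theorem}\label{TSen}
Let $\lambda:=1+n/(3w)$. For all $w$ and $s$,
\begin{equation}\label{tsen}
\frac{\log(1+n/3)}{\log\lambda}-1
\le\Lp{\Sen}(w,s)
\le\frac{\log(1+n/3)}{\log\lambda}+3+\frac{3w}{n}.
\end{equation}
\end{theorem}

Keeping either $p$ or $n$ fixed, we immediately obtain the following.

\begin{corollary}\label{CSen}
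Let $s\to\infty$.
\begin{enumerate}
\item If $p\in(0,1)$ is fixed, then
\begin{equation}
\Lp{\Sen}(w,s)=\frac{\log s}{\log\frac{1+2p}{3p}}+O(1).
\end{equation}
\item If $n$ is fixed, then
\begin{equation}
\limsup_{s\to\infty}\frac{\Lp{\Sen}(w,s)}{s}
\le\frac3n\Bigl(1+\log\Bigl(1+\frac n3\Bigr)\Bigr).
\end{equation}
The right-hand side is less than $1/2$ for $n=18$, and it tends to $0$ as
$n\to\infty$.
\end{enumerate}
\end{corollary}

\subsection{The lower bound}

The first two lemmas are stated for solid coalitions, for use also in
Section~\ref{Ssolid}.

\begin{lemma}\label{Lpair}
Let $D$ and $D'$ be elected piles containing coalition ballots. Suppose that $D$
is transferred first, and that $D'$ is elected at the latest by this transfer.
Then every outsider in $O\cap O'$ contributes at most $0$ to the sum defining
$d'$. In particular, $(d')^+\le|O'\setminus O|$.
\end{lemma}

\begin{proof}
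If $D'$ is elected before the transfer of $D$, then the two piles are disjoint.
Otherwise, their common ballots have the value $x$ in $D'$, and $x\ge x'$ by
Lemma~\ref{Lchild}.
\end{proof}

\begin{lemma}\label{Ltriple}
Use the Senate order. Let $D$, $D'$ and $D''$ contain coalition ballots, with
$D'$ elected by the transfer of $D$, and $D''$ by the transfer of $D'$. Suppose
that no pile containing coalition ballots is transferred between $D$ and $D'$.
Let $F$ range over the piles that are elected by the transfer of $D$ and are
transferred before $D'$, and let $b_F$ be the number of ballots that $F$
receives from $D$. Then $\sigma_F\ge\sigma'$ for each $F$, and
\begin{equation}\label{triple}
d^++(d')^++(d'')^+\le n+\sum_F\Bigl(b_F-\frac{\sigma_F}{x''}\Bigr)^+.
\end{equation}
\end{lemma}

\begin{proof}
The piles $F$ and $D'$ are elected in the same step, so $\sigma_F\ge\sigma'$ by
the definition of the order. By Lemma~\ref{Lpair},
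$d^++(d')^+\le|O\cup O'|$. Let $R$ be the set of outsiders that are not in
$O\cup O'$. It suffices to show that $d''$ is at most $|R|$ plus the sum in
\eqref{triple}.

While $D'$ is pending, there is no elimination, and no pile elected later than
$D'$ is transferred. Hence a ballot from $D$ that reaches $D''$ does so
directly, or through $D'$, or through one of the piles $F$. For the same reason,
a ballot from $F$ that reaches $D''$ does so directly. We divide the outsiders
in $D''$ into three classes.

Those that come directly from $D$ or $D'$ have the value $x$ or $x'$. Since
$x\ge x'\ge x''$, they contribute at most $0$ to $d''$.

A pile $F$ consists of outsiders only. It has $b_F$ ballots from $D$ and, say,
$c_F$ others, and the latter belong to $R$. All its ballots leave with the same
value $\sigma_F/(b_F+c_F)$. Hence those that reach $D''$ together contribute at
most
\[
\Bigl(b_F+c_F-\frac{\sigma_F}{x''}\Bigr)^+
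\le c_F+\Bigl(b_F-\frac{\sigma_F}{x''}\Bigr)^+.
\]

The remaining outsiders in $D''$ belong to $R$ but to no $F$. They contribute at
most their number, which is at most $|R|-\sum_Fc_F$. The result follows by
adding these bounds.
\end{proof}

\begin{lemma}\label{Lparty}
Consider the chain of a party in the Senate order. Let $m_i:=d_i^+$ for
$i\le r$, and $m_i:=0$ for $i>r$. Then
\begin{equation}\label{m3}
m_1=m_2=0,\qquad m_i+m_{i+1}+m_{i+2}\le n\quad(i\ge1),
\end{equation}
and
\begin{equation}\label{wsum}
w\le\sum_{i=0}^r\prod_{h=1}^i\Bigl(1+\frac{m_h}{w}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We obtain \eqref{wsum} by iterating \eqref{chain}, and we know that $m_1=0$.

A pile of $N$ ballots that is elected in the first count has surplus $N-1$ and
transfer value $1-1/N$. Hence every pile transferred before $D_1$ has a transfer
value at least $x_1$. Thus all ballots in $D_2$ have values at least
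$x_1\ge x_2$, and $m_2=0$.

By Lemma~\ref{Lpair}, $m_i+m_{i+1}\le n$. We may therefore assume that
$m_{i+2}>0$. Then \eqref{chain} gives
\begin{equation}\label{drop}
x_{i+2}\le x_{i+1}-1/w\le x_i-1/w.
\end{equation}
Apply Lemma~\ref{Ltriple} to $D_i,D_{i+1},D_{i+2}$. If $b_F\le w$, then
\[
\sigma_F\ge\sigma_{i+1}\ge wx_{i+1}\ge b_Fx_{i+2}.
\]
If $b_F>w$, then Lemma~\ref{Lchild} and \eqref{drop} give
\[
\sigma_F\ge b_Fx_i-1\ge b_F(x_i-1/w)\ge b_Fx_{i+2}.
\]
Hence the sum in \eqref{triple} vanishes.
\end{proof}

\subsection{The upper bound}

The outsiders will form three groups that take turns to meet the party.

\begin{lemma}\label{Lcon}
Let $J\ge2$ be an integer. Let $m_3,m_4,\dots$ be a non-negative sequence with
period $3$ such that $m_3+m_4+m_5=n$ and $m_i>0$ for $3\le i\le J$. Then
\begin{equation}\label{con}
\Lp{\Sen}(w,s)\le
J+\biggl\lfloor w\prod_{i=3}^J\Bigl(1+\frac{m_i}{w}\Bigr)^{-1}\biggr\rfloor.
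\end{equation}
\end{lemma}

\begin{proof}
We may assume $w>2$, since $\Lp{\Sen}(w,s)\le\floor w$.

A group of ballots with equal values and total value $t>0$ can be
\emph{drained} as follows. Split it into $k:=\ceil t-1$ equal parts, and let
each part have a new candidate of its own as its next name. These candidates
get the tally $t/k>1$ and are elected at once. After their transfers, the group
has the total value $\langle t\rangle:=t-k\in(0,1]$. If $k=0$, draining does
nothing.

Define $y_2:=w-2$ and, as long as $y_{i-1}\ge1$,
\begin{equation}\label{plan}
y_i:=\frac{w(y_{i-1}+t_i-1)}{w+m_i},
\qquad
t_i:=\begin{cases}
\langle m_i\rangle,&3\le i\le5,\\
\langle m_iy_{i-3}/w\rangle,&i\ge6,
\end{cases}
\end{equation}
for $3\le i\le J$. Then $0<y_i\le y_{i-1}/(1+m_i/w)$. Let $I$ be the first index
in $\{2,\dots,J\}$ with $y_I<1$, and let $I:=J$ if there is none. In both cases,
$I+\floor{y_I}$ is at most the right-hand side of \eqref{con}.

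Divide the outsiders into groups of sizes $m_3,m_4,m_5$. For $g=3,4,5$, the
ballots in group $g$ have the form
\[
(\text{drain})\ \rA_g\ (\text{drain})\ \rA_{g+3}\ (\text{drain})\ \rA_{g+6}
\ \cdots\ \rZ_1\rZ_2\cdots,
\]
where only the names $\rA_i$ with $i\le I$ occur, each preceded by a drain. The
drain before $\rA_i$ is made for the total value that appears in the definition
of $t_i$.

We claim that for $2\le i\le I$, the candidate $\rA_i$ is elected by the
transfer of $\rA_{i-1}$, and that the party leaves $\rA_i$ with the total value
$y_i$. This is clear for $i=2$. For $i\ge3$ we use induction. The candidates in
the drain before $\rA_i$ are elected in the first count if $i\le5$, and by the
transfer of $\rA_{i-3}$ if $i\ge6$. In both cases they are elected in an earlier
step than $\rA_{i-1}$, so they are transferred before $\rA_{i-1}$. Hence the
whole group reaches $\rA_i$ before the party does. Its value $t_i\le1$ does not
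elect $\rA_i$. When the party arrives, the pile has $w+m_i$ ballots and the
tally $y_{i-1}+t_i>1$, and the claim follows from \eqref{plan}.

After $\rA_I$, the party meets no outsiders. When no pile is pending, all
outsiders lie with the first continuing Z. By Lemma~\ref{Ltwo}, the party gets
at most $I+\floor{y_I}$ seats.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TSen}]
The indices $3,\dots,i$ are covered by $\floor{i/3}$ triples of consecutive
indices. Hence \eqref{m3} gives $m_1+\dots+m_i\le in/3$. By the inequality of
arithmetic and geometric means, the $i$th product in \eqref{wsum} is at most
$\lambda^i$. Thus $w\le(\lambda^{r+1}-1)/(\lambda-1)$, that is,
$\lambda^{r+1}\ge1+n/3$. This is the lower bound.

For the upper bound, use Lemma~\ref{Lcon} with all $m_i=n/3$ and
$J=2+\ceil{\log(1+n/3)/\log\lambda}$. The last term in \eqref{con} is then at
most $w/(1+n/3)\le3w/n$.
\end{proof}

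\section{Thresholds for a fixed number of seats}\label{Sthr}

Following the approach of \cite{Thresholds}, we define the share that a party
must exceed to be sure of $\ell$ seats in the Senate order:
\begin{equation}
\pi(\ell,s):=\sup\Bigl\{\frac{w}{s+1}:\Lp{\Sen}(w,s)<\ell\Bigr\},
\qquad1\le\ell\le s.
\end{equation}
For Phragmén's order, the corresponding threshold is $\ell/(s+1)$ by
Theorem~\ref{TPhr}.

\begin{theorem}\label{Tthr}
\quad
\begin{enumerate}
\item If $\ell\le3$, then $\pi(\ell,s)=\ell/(s+1)$.
\item If $s\ge4$, then
\begin{equation}\label{pi4}
\pi(4,s)=\frac1{s+1}\max_{k=0,1,2,\dots}
\min\bigl\{s+1-k,\ 2+\sqrt{4+k}\bigr\}.
\end{equation}
\item Let $\ell\ge4$ be fixed. Write $q:=\ell-3=q_1+q_2+q_3$, with integers
$q_1\ge q_2\ge q_3\ge q_1-1$, and let $c:=\prod_g(q_g/q)^{q_g}$, where $0^0=1$.
Then, as $s\to\infty$,
\begin{equation}
\pi(\ell,s)\sim(c/s)^{1/(\ell-2)}.
\end{equation}
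\end{enumerate}
\end{theorem}

For example, $\pi(4,6)=(2+\sqrt6)/7\approx0.636$ and
$\pi(4,12)=(2+\sqrt{11})/13\approx0.409$. The thresholds for 4, 5 and 6 seats
are asymptotically $s^{-1/2}$, $(4s)^{-1/3}$ and $(27s)^{-1/4}$. Since
$\pi(4,4)=4/5$, a party with more than $\ell$ quotas can fail to get $\ell$
seats only when $s\ge5$.

\begin{proof}
(1). If $r\le2$, then Lemma~\ref{Lparty} gives $w\le r+1$. Conversely,
$\Lp{\Sen}(w,s)\le\floor w$.

(2). The maximum in \eqref{pi4} is at least $4$. Suppose that a party with $w>4$
gets at most 3 seats. Then $r=3$, so $wx_3\le1$. Let $k+2$ be the number of
transfers up to and including that of $D_2$. After these, the total value is
$s+1-(k+2)$, and the party has $y_2\ge w-2$ of it. Hence $w\le s+1-k$.

Let $D_3$ contain $m$ outsiders. Its tally is at least $w-2$. Since no ballot
has a value above $1$, the tally is also at least $w+m-(k+2)$. Thus
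\[
\frac1w\ge x_3\ge\frac{w-3+(m-k)^+}{w+m}\ge\frac{w-3}{w+k},
\]
which gives $w\le2+\sqrt{4+k}$.

Conversely, suppose that $3<w<\min\{s+1-k,2+\sqrt{4+k}\}$, so that $n>k$. Let
$\eta>0$ be small. For each $i\le k$, let $1+\eta$ outsiders vote
$\rB_i\rA_3\rZ_1\rZ_2\cdots$, and let the other outsiders vote
$\rZ_1\rZ_2\cdots$. As in Example~\ref{E12}, the party leaves $\rA_3$ with the
value $w(w-3+k\eta)/(w+k+k\eta)$. This is less than $1$ when $\eta$ is small, so
the party gets 3 seats by Lemma~\ref{Ltwo}.

(3). Suppose that the party gets fewer than $\ell$ seats, and let $m_i$ be as in
Lemma~\ref{Lparty}. Divide the $q$ numbers $m_3,\dots,m_{\ell-1}$ into classes
according to the index modulo 3. The classes have $q_1,q_2,q_3$ elements; let
their sums be $S_1,S_2,S_3$. We claim that, with empty classes omitted,
\begin{equation}\label{avg}
\sum_gS_g/q_g\le n.
\end{equation}
This is immediate from \eqref{m3} if $q\le2$ or $3\mid q$. If $q=3k+1$ with
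$k\ge1$, delete one element of the first class. The others form $k$ triples of
consecutive elements. Summing \eqref{m3} over these triples and over the $k+1$
possible deletions, we obtain
\[
kS_1+(k+1)(S_2+S_3)\le k(k+1)n.
\]
If $q=3k+2$, we instead delete an element of the first class together with its
successor, and obtain $k(S_1+S_2)+(k+1)S_3\le k(k+1)n$. This proves \eqref{avg}.

The inequality of arithmetic and geometric means, used twice, now gives
\begin{equation}\label{prod}
m_3\cdots m_{\ell-1}\le\prod_g(S_g/q_g)^{q_g}\le cn^q.
\end{equation}
Since $r\le\ell-1$, \eqref{wsum} first shows that $w\le\ell((s+1)/w)^q$, so
$w=O(s^{q/(q+1)})$. Expanding the products in \eqref{wsum} and using
\eqref{prod}, we then find
\[
w\le c(n/w)^q+O\bigl((s/w)^{q-1}\bigr)=(c+o(1))(s/w)^q.
\]
This gives the upper bound.

For the lower bound, use Lemma~\ref{Lcon} with $J=\ell-1$ and
$m_{g+2}=nq_g/q$ for $g=1,2,3$. The last term in \eqref{con} vanishes if
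$w\le c(n/w)^q$, and this holds for some $w\sim(cs^q)^{1/(q+1)}$.
\end{proof}

\section{Solid coalitions}\label{Ssolid}

The ballots of a solid coalition may separate and meet again, and they may have
different values. We therefore follow a concave function of the values. This
first gives a logarithmic guarantee for every order.

\begin{theorem}\label{Tany}
For any order of the transfers, a solid coalition gets at least
$\log(1+n)/\log(1/p)-1$ seats.
\end{theorem}

\begin{proof}
Let $\Psi:=\sum_\beta\log(1+nv_\beta)$, summed over the coalition. Initially,
$\Psi=w\log(1+n)$. For a pile as in \eqref{balance} we have $z\le1+(a+n)x$, and
thus
\[
1+nz/a\le(1+n/a)(1+nx).
\]
By Jensen's inequality, the transfer lowers $\Psi$ by at most $a\log(1+n/a)$.
This is increasing in $a$, so it is at most $w\log(1/p)$. Other steps do not
change $\Psi$. At the time $T$ in Lemma~\ref{Lend}, Jensen's inequality gives
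\[
\Psi\le w\log\bigl(1+(k+1)n/w\bigr)\le(k+1)w\log(1/p).
\]
Hence $\log(1+n)\le(j+k+1)\log(1/p)$.
\end{proof}

In the Senate order, a solid coalition turns out to be asymptotically no worse
off than a party.

\begin{theorem}\label{Tsolid}
If $p\in(0,1)$ is fixed and $s\to\infty$, then
\begin{equation}
\Lc{\Sen}(w,s)=\frac{\log s}{\log\frac{1+2p}{3p}}+O(\log\log s).
\end{equation}
\end{theorem}

\begin{proof}
The upper bound follows from Corollary~\ref{CSen}. Let $\Lambda:=\log s$, with
$s$ large, and consider an election where the coalition gets
$L=\Lc{\Sen}(w,s)=O(\Lambda)$ seats. Implicit constants depend only on $p$. Take
$T$, $j$ and $k$ from Lemma~\ref{Lend}. In this proof, $D_1,\dots,D_j$ denote the
piles containing coalition ballots that are transferred before $T$, in the order
of their transfers. Call $D_i$ \emph{heavy} if $a_ix_i\ge\Lambda^3$. Let
$m_i:=d_i^+$ if $D_i$ is heavy, and let $m_i:=0$ otherwise, and also for $i>j$.

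\smallskip
\emph{Step 1: The transfer of a heavy pile elects some $D_h$ with surplus at
least $\Lambda$.}
Let $P$ be the total value of the coalition ballots that lie with continuing
candidates. Between the first count and $T$, the value $P$ can decrease only
when some of the piles $D_h$ are elected. It then decreases by at most $2$ for
each of them: at most $1$ for the previous tally, and at most $1$ for ballots
coming from an eliminated candidate. Since $P\le k+1$ at $T$, we have
$P\le2L+1$ throughout.

After the transfer of a heavy pile, the coalition therefore has a value at
least $\Lambda^3-2L-1$ in the newly elected piles. There are at most $L$ such
piles with coalition ballots, and the claim follows.

\smallskip
\emph{Step 2: For every $i$,}
\begin{equation}\label{m3solid}
m_i+m_{i+1}+m_{i+2}\le n+n/\Lambda.
\end{equation}
Suppose that $m_h>0$. Then $D_h$ is not elected in the first count. Moreover,
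$z_h>\Lambda^3>2$ by \eqref{balance}, so $D_h$ is elected neither by an
elimination nor by a transfer without coalition ballots. Hence it is elected by
the transfer of one of $D_1,\dots,D_{h-1}$. Lemma~\ref{Lpair} now shows that
$m_h\le|O_h\setminus O_{h-1}|$.

This proves \eqref{m3solid} if $m_i=0$ or $m_{i+2}=0$, so assume that both are
positive. If $D_{i+2}$ is elected at the latest by the transfer of $D_i$, then
Lemma~\ref{Lpair} gives $m_{i+2}\le|O_{i+2}\setminus(O_i\cup O_{i+1})|$, and
\eqref{m3solid} follows again.

In the remaining case, $D_{i+2}$ is elected by the transfer of $D_{i+1}$. Since
$D_i$ is heavy, its transfer elects a pile $D_h$ with $\sigma_h\ge\Lambda$. This
pile is elected earlier than $D_{i+2}$, so it is transferred earlier. Hence
$h=i+1$, and Lemma~\ref{Ltriple} applies to $D_i,D_{i+1},D_{i+2}$. Each pile $F$
there has $\sigma_F\ge\Lambda$, and $b_Fx_i\le\sigma_F+1$ by Lemma~\ref{Lchild}.
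Thus
\[
b_F-\frac{\sigma_F}{x_{i+2}}\le b_F-\frac{\sigma_F}{x_i}
\le\frac{b_F}{\sigma_F+1}\le\frac{b_F}{\Lambda}.
\]
The piles $F$ are disjoint and consist of outsiders, so $\sum_Fb_F\le n$. This
proves \eqref{m3solid}.

\smallskip
\emph{Step 3: The loss in one transfer.}
Let $\eps:=\Lambda^6/s$, and now let $\Psi:=\sum_\beta\log(v_\beta+\eps)$, summed
over the coalition. Let $\Delta_i$ be the decrease of $\Psi$ when $D_i$ is
transferred. By Jensen's inequality and \eqref{balance},
\[
\Delta_i\le a_i\log\frac{z_i/a_i+\eps}{x_i+\eps}
\le a_i\log\Bigl(1+\frac{\mu_i}{a_i}\Bigr),
\qquad\text{where}\quad\mu_i:=\frac{1+d_i^+x_i}{x_i+\eps}.
\]
We claim that
\begin{equation}\label{Delta}
\Delta_i\le w\log(1+m_i/w)+O(s/\Lambda).
\end{equation}
Recall that $a\log(1+\mu/a)$ is increasing in $a$, and note that it is at most
$\mu$. If $D_i$ is heavy, then $\mu_i\le m_i+1/\eps$ and $a_i\le w$, which gives
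\eqref{Delta}. If $a_i\le s/\Lambda^2$, then $\mu_i\le n+1/\eps=O(s)$ gives
$\Delta_i\le O(s\Lambda^{-2}\log\Lambda)$. If neither holds, then
$x_i\le\Lambda^5/s$, and
$\Delta_i\le\mu_i\le(1+nx_i)/\eps=O(s/\Lambda)$. This proves \eqref{Delta}.

\smallskip
\emph{Step 4: Conclusion.}
Sum \eqref{Delta} over triples of consecutive indices. By \eqref{m3solid}, the
concavity of the logarithm, and $j=O(\Lambda)$,
\[
\sum_{i=1}^j\Delta_i\le w\bigl(j\log\lambda+O(1)\bigr),
\qquad\lambda=1+\frac{n}{3w}=\frac{1+2p}{3p}.
\]
On the other hand, $\Psi\ge0$ initially, while at time $T$,
\[
\Psi\le w\log\bigl(\eps+(k+1)/w\bigr)=w\bigl(-\Lambda+O(\log\Lambda)\bigr).
\]
Hence $L\log\lambda\ge j\log\lambda\ge\Lambda-O(\log\Lambda)$.
\end{proof}

\section{The largest surplus first}\label{SSur}

In the constructions above, small surpluses are transferred while the large
surplus of the party waits. An obvious remedy is always to transfer the largest
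surplus. This gives full protection to a party with a majority, but not to a
smaller party.

\begin{theorem}\label{TSur}
Let $\kappa:=\max(1,n/w)$. For all $w$ and $s$,
\begin{equation}\label{sur1}
\Lp{\Sur}(w,s)\ge(w-1)/\kappa.
\end{equation}
In particular, $\ceil w-1\le\Lp{\Sur}(w,s)\le\floor w$ if $p\ge1/2$. If
$p\in(0,1/2)$ is fixed and $s\to\infty$, then
\begin{equation}\label{sur2}
\Lp{\Sur}(w,s)=\frac{p^2}{1-p}\,s+o(s).
\end{equation}
\end{theorem}

\begin{proof}
Consider the chain $D_1,\dots,D_r$ of the party. By Lemma~\ref{Lchild}, both
$\sigma_i$ and $x_i$ are non-increasing. At each transfer before that of $D_i$,
some $D_h$ with $h\le i$ is pending. The transferred surplus is therefore at
least $\sigma_i\ge wx_i$. A pile without party ballots has at most $n$ ballots,
so if it is transferred before $D_i$, its transfer value is at least $wx_i/n$.
Consequently, just after the transfer of $D_i$, every ballot has a value
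$v_\beta\ge x_i/\kappa$.

The outsiders that come to $D_{i+1}$ from $D_i$ contribute at most $0$ to
$d_{i+1}$. The other outsiders in $D_{i+1}$ have a total value at most $1$, and
each of them satisfies $x_{i+1}-v_\beta\le(\kappa-1)v_\beta$. Hence
$d_{i+1}x_{i+1}\le\kappa-1$, and \eqref{chain} gives $y_i\le y_{i+1}+\kappa$.
This holds for $i=0$ too, since $d_1\le0$. Thus $w\le1+r\kappa$, which proves
\eqref{sur1}.

It remains to prove the upper bound in \eqref{sur2}. Now $\kappa=(1-p)/p>1$. Fix
an integer $K\ge1$ and $\delta\in(0,p)$, and let $s$ be large. We specify the
ballots of the outsiders by saying where they move; each ballot lists the
candidates that it visits. Ties between surpluses are broken in favour of the
outsiders.

All outsiders start with $\rZ_1$. Their pending pile on the list
$\rZ_1\rZ_2\cdots$ is called the \emph{main pile}. Unless we say otherwise, it
moves as a whole to the first continuing Z. Let $S$ be its current surplus, and
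let $y$ be the current total value of the party. Call the position \emph{ready}
if the main pile contains all outsiders and $y-1\le S\le y$. The main pile is
then the next to be transferred. Since $n>w$, a ready position is reached
before the party has moved.

From a ready position with $y\ge\delta s$, we perform the following
\emph{round}. Let $S_0$ be the value of $S$ at its start. When the main pile is
transferred, it sends $n/S_0$ ballots, with total value exactly $1$, to each of
the next $K$ continuing candidates of the party. The other outsiders form the
new main pile, with surplus $S_0-K-1$.

The next transfer of the party lowers $y$ by $1$. Each of the following $K$
transfers of the party multiplies $y$ by
\[
\frac{w}{w+n/S_0}=\frac{1}{1+\kappa/S_0}.
\]
Since $y=S_0+O(1)$ and $S_0\ge\delta s-1$, this lowers $y$ by $\kappa+o(1)$,
uniformly over the rounds. The outsiders that leave these $K$ piles are placed
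with the first continuing Z's, and each Z is filled to the tally $1$ before the
next is used. Hence, when the main pile moves to a full Z, its surplus is
unchanged. When it moves to any other Z, its surplus decreases by at most $1$,
and no outsiders remain waiting with the Z's.

After these $K+1$ transfers of the party, we have $S\ge y-2$. Indeed, if the
main pile has not moved again, then $S$ has decreased by $K+1$, and $y$ by at
least as much. Otherwise, $S\ge y-1$ held just before its latest move, and $y$
never increases. Thus $S\ge y-1$ after at most one further transfer of the
party, and the main pile then collects all waiting outsiders. After at most one
more transfer of the party, again $S\ge y-1$, and the main pile moves on until
the position is ready. This ends the round.

Each round contains at most $K+3$ transfers of the party, and it lowers $y$ by at
least $K(\kappa-o(1))$. At the first ready position with $y<\delta s$, the
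outsiders stop interfering. By Lemma~\ref{Ltwo}, the party gets at most
\[
\frac{(K+3)w}{K(\kappa-o(1))}+\delta s
\]
seats in all. Since $K$ may be arbitrarily large and $\delta$ arbitrarily small,
this proves \eqref{sur2}.
\end{proof}

\section{Some conclusions}\label{Sconc}

The inclusive Gregory method discards the old values of the ballots in a pile.
This does no harm as long as the transfer values are used in decreasing order,
and that is exactly what Phragmén's order achieves before the first
elimination. With the largest surplus first, a minority party may lose a fixed
fraction of its seats. In the Senate order, a party with any fixed share less
than $1$ may lose all but a logarithmic number of them.

These are worst cases. They use outsiders that coordinate their ballots
carefully, and we make no claim that anything similar has happened in a real
election. They cannot occur with the weighted inclusive Gregory method
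\cite[Appendix E]{Janson}, in which no ballot gains value. By
Example~\ref{Eno}, a change of order alone does not restore the full Droop
Proportionality Criterion.

We have not determined the asymptotics of $\Lc{\Phr}$ and $\Lc{\Sur}$, and we do
not know whether the error term in Theorem~\ref{Tsolid} can be improved to
$O(1)$.

\end{document}
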